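# How many experts does the generalised conjunction rule need? A sharp approximate Helly theorem for lower trust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the conjunction rule on $m$ outcomes, any conflict between experts is already present among at most $m$ of them. We determine how much of this property survives in Troffaes's generalised conjunction rule. When only lower trust is assessed, groups of $O(m\,\varepsilon^{-2+2/m})$ experts suffice, however many experts there are and however complicated their credal sets. If all such groups are second-order consistent, then so is the whole panel once every trust value is lowered by $\varepsilon$. Moreover, for each gamble, some such group supports a buying price at least as high as the whole panel does at the lowered trust. We construct examples showing that, for every fixed $m\ge2$, this order in $\varepsilon$ cannot be improved. On three or more outcomes, allowing a single upper trust assessment rules out any such bound for $\varepsilon<1/2$.

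## 1. Introduction

A modeller who consults a large panel of experts needs to know which of them her conclusions rest on. If the opinions cannot be reconciled, she wants a small group that exhibits the conflict. If they can, she wants a small group that justifies a given inference.

For the conjunction rule, Helly's theorem provides such groups. That rule, however, gives no aggregate when the experts conflict. Troffaes [15] generalised it by letting the modeller bound the probability that each expert can be trusted. His aggregate is the solution of a linear program with one variable for every consistent group of experts. He observed that the method is most attractive for small panels, and left open whether large programs of this type can be handled efficiently.

We study one side of that question: how many experts can be left out? No bound depending only on the number $m$ of outcomes preserves the exact answer (Section 7), so we allow a tolerance $\varepsilon$ in the trust values. For models with lower trust only, we prove that the worst-case number of experts needed to exhibit a conflict, or to justify the buying price of one gamble, lies between

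$$c\,m^{-2}\,\varepsilon^{-2+2/m}\qquad\text{and}\qquad C\,m\,\varepsilon^{-2+2/m},$$

where $c$ and $C$ are absolute positive constants. Its order is thus $\varepsilon^{-1}$ on two outcomes, $\varepsilon^{-4/3}$ on three, and $\varepsilon^{-3/2}$ on four. If upper trust is assessed too, and $m\ge3$, the number needed to exhibit a conflict is unbounded for $\varepsilon<1/2$ and bounded for $\varepsilon>1/2$.

Section 2 recalls the model, and Section 3 discusses related work. Sections 4 and 5 develop a way of removing experts from a weighted panel. Section 6 contains the theorems and the constructions that show their limits. A numerical example follows in Section 7, and a discussion in Section 8.

## 2. Lower previsions and lower trust

Let $\Omega=\{\omega_1,\dots,\omega_m\}$ with $m\ge2$. The probability mass functions on $\Omega$ form a simplex $\Delta$ of dimension $d=m-1$. A *gamble* is a map $X:\Omega\to\mathbb R$, and $p(X)$ is its expectation under $p\in\Delta$. A *credal set* is a non-empty compact convex set $M\subseteq\Delta$. It represents the coherent lower prevision $X\mapsto\min_{p\in M}p(X)$ [16].

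A *panel* is a finite set $N$ of experts with credal sets $M_i$, and a *subpanel* is a non-empty subset of $N$. In [15], the modeller is uncertain about a true credal set $M$. Her *lower* and *upper trust* in expert $i$ are lower and upper probabilities for the event $M\subseteq M_i$. Her *dual trust* concerns the reverse inclusion, and is vacuous throughout this paper. Until Section 6.2 she assesses lower trust $t=(t_i)_{i\in N}$ only.

By [15, Eq. (3)], the aggregate of a subpanel $S$ is then

$$\underline E^S_t(X)=\sup_{\kappa\ge0}\ \inf_M\Big[\min_{p\in M}p(X)+\sum_{i\in S}\kappa_i\big(t_i-I_{M\subseteq M_i}\big)\Big].$$

Replacing $M$ by one of its minimisers of $p(X)$ cannot increase the bracket. So only singletons matter, an instance of precision–imprecision equivalence [8].

A *weighting* $w$ is a probability mass function on the experts. Put

$$Q(p)=\{i\in N:p\in M_i\},\qquad \Phi_X(w)=\max_{p\in\Delta}\big[w(Q(p))-p(X)\big].$$

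Writing $\kappa=\lambda w$, with $w$ supported on $S$, we obtain

$$\underline E^S_t(X)=\sup_{\lambda>0,\,w}\lambda\big(w\cdot t-\Phi_{X/\lambda}(w)\big).\tag{1}$$

We call $S$ *conflicting at $t$* if its second-order assessments incur sure loss, and *consistent at $t$* otherwise. Conflict means that

$$w\cdot t>\Phi_0(w)\quad\text{for some weighting $w$ supported on }S.\tag{2}$$

In these formulas it suffices to keep one minimiser of $p(X)$ in each non-empty intersection of credal sets, including $\Delta$. Linear programming duality therefore gives, as in [15, Theorem 2],

$$\underline E^S_t(X)=\min\Big\{\int p(X)\,d\mu(p):\ \mu(M_i)\ge t_i\text{ for all }i\in S\Big\},\tag{3}$$

where $\mu$ ranges over finitely supported probability measures on $\Delta$. A feasible $\mu$ exists exactly when $S$ is consistent at $t$; otherwise the value is $+\infty$. We write $t-\varepsilon$ for the vector with entries $t_i-\varepsilon$. By (3), a negative entry has the same effect as zero.

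The highest common lower trust at which $S$ is consistent is

$$\tau(S)=\min\{\Phi_0(w):w\text{ supported on }S\}.$$

This measures agreement within $S$, in the sense suggested in [15, Section 6.2]. Its reciprocal is the fractional transversal number of the family $(M_i)_{i\in S}$.

**Remark 1.** The function $\Phi_0$, and hence $\tau$, depends only on which subfamilies have a common point. We may therefore specify a panel by arbitrary non-empty convex sets $A_i\subseteq\mathbb R^d$. Indeed, choose a point in each non-empty intersection, and replace $A_i$ by the convex hull of the chosen points that it contains. These polytopes have the same intersecting subfamilies. An injective affine map places them inside any prescribed non-empty open part of $\Delta$. Each is then the credal set of finitely many assessments, as [15] requires.

## 3. Small subpanels: a short review

By (1) and (2), our task is to give a weighting a small support while preserving $w\cdot t$ and hardly increasing $\Phi_X(w)$. Two established methods bear on it.

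The first is random sampling. The sparse strategies of Althöfer [3] and of Lipton and Young [11] lead to supports of order $m\varepsilon^{-2}\log|N|$. Bounds for convex programs with discarded constraints, due to Calafiore [5] and to Campi and Garatti [6], remove the dependence on $|N|$ and lead to order $m\varepsilon^{-2}\log(1/\varepsilon)$. Independent sampling needs order $\varepsilon^{-2}$ draws even to estimate a single probability.

The second is discrepancy theory. Using Haussler's packing lemma [10], Matoušek [13] obtained approximations of size $O(\varepsilon^{-2d/(d+1)})$ for set systems with $O(r^d)$ traces on every $r$ elements. This covers experts who each make a bounded number of assessments, with a constant depending on that number. It does not cover general credal sets. Already on three outcomes, convex hulls of points on a circle can make every subset of $N$ occur as a set $Q(p)$.

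We nevertheless reach Matoušek's exponent for all credal sets. The reason is that the points at which $\Phi_X(w)$ is nearly attained obey a packing bound, and all other points have enough slack to absorb a larger error. The chaining and repeated reweighting follow [13, 14].

The exponent also occurs in Alexander's lower bound for half-space discrepancy [1]. That bound concerns two-sided approximation and does not settle our problem: a half-space and its complement already cover every point equally often. Our construction excludes such small balanced subfamilies, and converts a one-sided error into a two-sided one.

Alon and Kleitman [2] bound fractional transversal numbers under local intersection conditions. Bukh and Nivasch [4] sparsify the measure on the points, whereas we sparsify the family of sets. We know of no earlier determination of the sharp order for the latter problem.

## 4. The conjunction rule and a packing lemma

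Fix a gamble $X$, and order $\Delta$ lexicographically by $(p(X),p(\omega_1),\dots,p(\omega_m))$. The conjunction of a group $J\subseteq N$ has credal set $M_J=\bigcap_{i\in J}M_i$, with $M_\emptyset=\Delta$. When $M_J\neq\emptyset$, let $p_J$ be its first point. We call the points $p_J$ *corners*. The following fact is classical; compare [17].

**Lemma 1.** *If $M_J\ne\emptyset$, then $p_J=p_B$ for some $B\subseteq J$ with $|B|\le d$.*

*Proof.* The points preceding $p_J$ form a convex set that misses $M_J$. By Helly's theorem, some at most $d+1$ sets among this one and the $M_i$, $i\in J$, have no common point. The set of preceding points must be one of them, since $M_J\neq\emptyset$. Let $B$ index the others. ∎

Consequently, for $r\ge d$, the subgroups of any $r$ experts determine at most $\sum_{j\le d}\binom rj\le(er/d)^d$ corners.

Now also fix a weighting $w$. Define the *slack* of a point, and a pseudometric on $\Delta$, by

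$$s(p)=\Phi_X(w)-w(Q(p))+p(X)\ge0,\qquad \rho(p,q)=w\big(Q(p)\,\triangle\,Q(q)\big).$$

**Lemma 2.** *Let $\delta=2^{-j}$ for an integer $j\ge0$. If the points of $P\subseteq\Delta$ have slack at most $\delta$ and pairwise distances greater than $6\delta$, then $|P|\le(16/\delta)^d$.*

*Proof.* The set $P$ is finite, because its points have different sets $Q(p)$. Draw $r=2d/\delta$ experts independently from $w$, and let $R$ be the set drawn. For $p\in P$, put $\tilde p=p_{R\cap Q(p)}$. Then $\tilde p(X)\le p(X)$. We claim that

$$\mathbb E\ w\big(Q(p)\setminus Q(\tilde p)\big)\le\frac d{r+1}<\frac\delta2.\tag{4}$$

This is the sampling argument of [7, 9]. Draw one more expert, and consider the corner determined by those of the $r+1$ draws that belong to $Q(p)$. By Lemma 1, there are at most $d$ draws whose individual deletion changes this corner. By symmetry, the last draw is one of them with probability at most $d/(r+1)$. It is one of them whenever it lies in $Q(p)\setminus Q(\tilde p)$. This proves (4).

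By Markov's inequality, there is a choice of $R$ for which at least half of the points $p\in P$ satisfy $w(Q(p)\setminus Q(\tilde p))\le\delta$. For each of these, $s(\tilde p)\ge0$ and $s(p)\le\delta$ give

$$w(Q(\tilde p))-w(Q(p))\le\delta+\tilde p(X)-p(X)\le\delta.$$

Hence

$$\rho(p,\tilde p)=2w\big(Q(p)\setminus Q(\tilde p)\big)+w(Q(\tilde p))-w(Q(p))\le3\delta.$$

These points therefore have distinct corners $\tilde p$, all determined by subgroups of $R$. So $|P|\le2(2e/\delta)^d\le(16/\delta)^d$. ∎

## 5. Thinning a weighted panel

We use the partial colouring theorem of Lovett and Meka [12, Theorem 4], started at the origin. The form below follows by letting their approximation parameter tend to zero and using compactness. Norms without a subscript are Euclidean.

**Lemma 3 (Lovett–Meka).** *Let $L$ be a finite set. Suppose that finitely many vectors $v_j\in\mathbb R^L$ have thresholds $\gamma_j\ge0$ with $\sum_je^{-\gamma_j^2/16}\le|L|/16$. Then some $x\in[-1,1]^L$ has at least $|L|/2$ entries equal to $\pm1$ and satisfies $|x\cdot v_j|\le\gamma_j\|v_j\|$ for all $j$.*

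From now on, let

$$\alpha=\frac{d+1}{2d},\qquad \eta(n)=(d/n)^\alpha.$$

Note that $1/\alpha=2-2/m$. All constants implied by $O(\cdot)$ below are absolute.

**Proposition 1.** *There is an absolute integer constant $K\ge1$ with the following property. Let $w$ be a weighting of $n\ge1024d$ experts, and let $L$ be a set of at least $n/2$ experts, each of weight at most $2/n$. For every gamble $X$ and every $t\in\mathbb R^N$, there is an $x\in[-1,1]^N$, vanishing outside $L$ and with at least $|L|/2$ entries equal to $\pm1$, such that both vectors $w^\pm_i=(1\pm x_i)w_i$ are weightings and satisfy*

$$w^\pm\cdot t=w\cdot t,\qquad \Phi_X(w^\pm)\le\Phi_X(w)+K\eta(n).$$

*Proof.* For $p\in\Delta$, let $v_p=(w_iI_{M_i}(p))_{i\in L}$. Then

$$\|v_p\|^2\le2/n,\qquad\|v_p-v_q\|^2\le2\rho(p,q)/n.$$

We apply Lemma 3 to three kinds of vectors.

*Links.* For each integer $0\le j\le\log_2n$, choose a maximal set $P_j$ of points with slack at most $2^{-j}$ and pairwise distances greater than $6\cdot2^{-j}$. By Lemma 2, $|P_j|\le2^{(j+4)d}$. By maximality, every point with slack at most $2^{-j}$ is within $6\cdot2^{-j}$ of $P_j$.

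For $p\in P_j$ with $j\ge1$, choose $p'\in P_{j-1}$ with $\rho(p,p')\le12\cdot2^{-j}$, and call $v_p-v_{p'}$ a link of level $j$. The links of level $0$ are the vectors $v_p$ with $p\in P_0$. A link of level $j$ has squared norm at most $24\cdot2^{-j}/n$.

Let $b$ be the largest integer, possibly negative, with $2^{(b+4)d}\le n/512$. Then $2^{-b}\le2^{14}n^{-1/d}$. Give the links of level $j$ the threshold $\sqrt{32d\max(j-b,0)}$. Their contribution to the sum in Lemma 3 is at most

$$2^{(b+4)d}\sum_{j\in\mathbb Z}2^{-d|j-b|}\le\frac{3n}{512}.$$

*Remainders.* For each corner $p$ with $s(p)\le1$, take the largest integer $j\le\log_2n$ with $s(p)\le2^{-j}$. Then $2^{-j}\le2(s(p)+1/n)$, so some $\hat p\in P_j$ satisfies

$$\|v_p-v_{\hat p}\|^2\le\frac{24}{n}\Big(s(p)+\frac1n\Big).$$

Give $v_p-v_{\hat p}$ the threshold $\gamma$ defined by

$$\gamma^2=16\ln\frac{512(en/d)^d}{n}\le16\ln(512e)+16(d-1)\ln(en/d).$$

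There are at most $(en/d)^d$ corners, so these vectors contribute at most $n/512$.

*Equalities.* Give $(w_i)_{i\in L}$ and $(w_it_i)_{i\in L}$ the threshold zero. They contribute $2\le n/512$.

The total is at most $5n/512\le|L|/16$. Take $x$ from Lemma 3 and extend it by zero. The equalities show that $w^\pm$ are weightings with $w^\pm\cdot t=w\cdot t$.

Let $p$ be a corner with $s(p)\le1$. The vector $v_{\hat p}$ is a sum of links, at most one of each level. Thus

$$|x\cdot v_{\hat p}|\le\sum_{a\ge1}\sqrt{32da}\,\sqrt{24\cdot2^{-b-a}/n}=O\big(\sqrt d\,n^{-\alpha}\big)=O(\eta(n)).$$

By the inequality of arithmetic and geometric means,

$$|x\cdot(v_p-v_{\hat p})|\le s(p)+\frac{1+6\gamma^2}{n}.$$

The last term is also $O(\eta(n))$. For $d=1$, this is because $\gamma$ is bounded. For $d\ge2$, use $\alpha\le3/4$ and $\ln(en/d)\le4(n/d)^{1/4}$. Hence, for an absolute $K$,

$$|x\cdot v_p|\le s(p)+K\eta(n).\tag{5}$$

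Corners with $s(p)>1$ satisfy (5) as well, since $|x\cdot v_p|\le1$.

Finally, for any $q\in\Delta$, the corner $p=p_{Q(q)}$ has $Q(p)\supseteq Q(q)$ and $p(X)\le q(X)$. Therefore

$$w^\pm(Q(q))-q(X)\le w^\pm(Q(p))-p(X)=\Phi_X(w)-s(p)\pm x\cdot v_p,$$

and (5) completes the proof. ∎

## 6. Main result

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every panel on $m\ge2$ outcomes with lower trust $t$ only, every $0<\varepsilon<1$, and every integer $k\ge Cm\,\varepsilon^{-2+2/m}$.*

*(i) If every subpanel of at most $k$ experts is consistent at $t$, then $N$ is consistent at $t-\varepsilon$.*

*(ii) For every gamble $X$,*

$$\underline E^N_{t-\varepsilon}(X)\ \le\ \max_{|S|\le k}\underline E^S_t(X)\ \le\ \underline E^N_t(X).$$

*Proof.* Take $C=\max(1024,16K)^2$. Then $k\ge1024d$ and $16K\eta(k)\le\varepsilon$. We claim that for every weighting $w$ and gamble $Y$ there is a weighting $w'$, supported on at most $k$ experts, with

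$$w'\cdot t=w\cdot t,\qquad\Phi_Y(w')\le\Phi_Y(w)+\varepsilon.\tag{6}$$

Suppose that the support of $w$ has size $n>k$. At least half of its members have weight at most $2/n$. Apply Proposition 1 to the support, with these members as $L$. One of $w^+$ and $w^-$ has support of size at most $7n/8$. Replace $w$ by it, and repeat until the support has size at most $k$. Summing backwards from the last step, and using $\alpha\ge1/2$, the total increase in $\Phi_Y$ is at most

$$K\eta(k)\sum_{j\ge0}(7/8)^{j/2}\le16K\eta(k)\le\varepsilon.$$

This proves (6).

If $N$ is conflicting at $t-\varepsilon$, then $w\cdot t-\varepsilon>\Phi_0(w)$ for some $w$. By (6) with $Y=0$, we get $w'\cdot t>\Phi_0(w')$. So the support of $w'$ is conflicting at $t$, which proves (i).

For (ii), apply (6) with $Y=X/\lambda$ to obtain

$$\lambda\big(w\cdot(t-\varepsilon)-\Phi_{X/\lambda}(w)\big)\le\lambda\big(w'\cdot t-\Phi_{X/\lambda}(w')\big)\le\max_{|S|\le k}\underline E^S_t(X).$$

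Taking the supremum over $\lambda$ and $w$ gives the first inequality. The second is immediate from (3). ∎

### 6.1. The exponent cannot be improved

The bound must grow at least linearly in $m$. To see this, use Remark 1 with $n>d/(1-\varepsilon)$ hyperplanes in general position in $\mathbb R^d$. Any $d$ of them are consistent at trust $1$, whereas $\tau(N)\le d/n<1-\varepsilon$.

The dependence on $\varepsilon$ is also optimal, even when all experts receive the same trust.

**Theorem 2.** *There is an absolute constant $c>0$ such that, whenever $m\ge2$, $0<\varepsilon<1$ and $k$ is an integer with $1\le k\le c\,m^{-2}\varepsilon^{-2+2/m}$, there is a panel on $m$ outcomes, whose credal sets are polytopes, with both of the following properties.*

*(i) For some common lower trust $t$, every subpanel of at most $k$ experts is consistent at $t$, but $N$ is conflicting at $t-\varepsilon$.*

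*(ii) For another common lower trust $t$, the panel $N$ is consistent at $t$, and the indicator $X$ of $\omega_1$ satisfies*

$$\max_{|S|\le k}\underline E^S_t(X)<\underline E^N_{t-\varepsilon}(X).$$

We first need half-spaces whose indicators cannot nearly cancel. Let $d\ge2$, let $\ell$ be a positive integer, and write $y=(y',y_d)$ for $y\in\mathbb R^d$. For $u=(u',u_d)\in\{0,\dots,\ell-1\}^d$, put

$$H_u=\{y:y_d\ge u'\cdot y'+u_d\}.$$

Let $D=[0,1/d]^{d-1}\times[-1,2\ell]$. The next estimate is of the same kind as Alexander's [1], and uses the Fourier method familiar from discrepancy theory.

**Lemma 4.** *For real coefficients $a=(a_u)$, the function $f=\sum_ua_uI_{H_u}$ satisfies*

$$\max_Df-\min_Df\ge\frac{\|a\|}{8m\sqrt\ell}.$$

*Proof.* Call the left-hand side $V$, and put $h=1/(2m)$. Consider

$$g(y)=f(y',y_d)-f(y',y_d-h)=\sum_ua_uI_{[0,h)}(y_d-u'\cdot y'-u_d).$$

For $y'\in[0,1/d]^{d-1}$, this function vanishes unless $0\le y_d\le2\ell$, and $|g|\le V$. Its Fourier transform in $y_d$, at a frequency $\theta>0$, has modulus

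$$\frac{|\sin\pi h\theta|}{\pi\theta}\,\Big|\sum_ua_ue^{-2\pi\mathrm i\theta(u'\cdot y'+u_d)}\Big|.$$

For $\theta\in[d,d+1]$ we have $h\theta\le1/2$, so the first factor is at least $2h/\pi=1/(\pi m)$. Apply Plancherel's theorem in $y_d$, and restrict the domain of integration:

$$\frac{2\ell V^2}{d^{\,d-1}}\ge\frac1{\pi^2m^2}\int_d^{d+1}\!\!\int_{[0,1/\theta]^{d-1}}\Big|\sum_ua_ue^{-2\pi\mathrm i\theta(u'\cdot y'+u_d)}\Big|^2dy'\,d\theta.$$

Substitute $z=\theta y'$. The Jacobian factor is at least $(d+1)^{-(d-1)}$, and the exponentials become orthonormal on $[0,1]^{d-1}\times[d,d+1]$. So the double integral is at least $(d+1)^{-(d-1)}\|a\|^2$. The claim follows from $(1+1/d)^{d-1}\le e$ and $2e\pi^2<64$. ∎

We now arrange four groups of experts like the sides of a picture frame, with these half-spaces forming the joints.

**Proposition 2.** *There is an absolute constant $0<c_0\le1/4$ such that, for all $m\ge2$ and $k\ge1$, some panel on $m$ outcomes satisfies*

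$$\tau(N)\ge\beta\quad\text{and}\quad\tau(S)\ge\tau(N)+\beta\ \text{ whenever }|S|\le k,\qquad\text{where }\beta=\frac{c_0}{mk^\alpha}.$$

*Proof.* For $m=2$, take $2k$ distinct singletons. Then $\tau(N)=1/(2k)$ and $\tau(S)\ge1/k$.

For $m\ge3$, put $n=(256Km^2)^2k$ and $\ell=\lceil n^{1/d}\rceil\le2n^{1/d}$. Let $U$ be any $n$-element subset of $\{0,\dots,\ell-1\}^d$.

*Step 1: two disjoint families that nearly balance.* Give weight $1/(2n)$ to each $H_u$, $u\in U$, and to each of their complements. Every point of $\mathbb R^d$ is covered by weight exactly $1/2$. Using Remark 1, apply Proposition 1 to these $2n$ sets, with $X=0$, $t=0$ and $L$ indexing the $H_u$. We obtain $x\in[-1,1]^U$ with

$$\sum_ux_u=0,\qquad\|x\|_1\ge n/2,\qquad\Big|\sum_ux_uI_{H_u}\Big|\le2nK\eta(n)\ \text{ on }\mathbb R^d.$$

Put $a=x/(2\|x\|_1)$. The positive entries of $a$ sum to $1/4$, the negative entries sum to $-1/4$, and

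$$\Big|\sum_ua_uI_{H_u}\Big|\le2K\eta(n)\quad\text{on }\mathbb R^d.\tag{7}$$

For $r\in\mathbb Z/4\mathbb Z$, let $U_r=\{u:a_u>0\}$ if $r$ is even, and $U_r=\{u:a_u<0\}$ if $r$ is odd.

*Step 2: the frame.* Let $T$ be the quarter turn with $Te_1=e_2$ and $Te_2=-e_1$ that fixes the other standard basis vectors. For $\sigma>0$, define affine bijections and open half-spaces by

$$\psi_r(y)=T^r(1+\sigma y_1,\ \sigma^2y_d,\ \sigma y_2,\dots,\sigma y_{d-1}),\qquad B_r=T^r\{z:z_1+z_2>0\}.$$

As $\sigma\to0$, the box $\psi_r(D)$ shrinks to the point $T^re_1$. The half-space $\psi_0(H_u)$ is given by

$$z_2\ge\sigma\big(u_1(z_1-1)+u_2z_3+\dots+u_{d-1}z_d\big)+\sigma^2u_d,$$

and the right-hand side tends to zero uniformly on bounded sets. We can therefore fix $\sigma$ so small that, for all $r$ and $u$,

$$\psi_r(D)\subseteq B_{r-1}\cap B_r\cap\psi_{r-1}(H_u),\qquad\psi_r(D)\cap\psi_{r+1}(H_u)=\emptyset.\tag{8}$$

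The experts are the pairs $(r,u)$ with $u\in U_r$. They are specified, through Remark 1, by the sets

$$A_{r,u}=\big(B_r\cap\psi_r(H_u)\big)\setminus\psi_{r+1}(H_u).$$

Each is an intersection of three half-spaces, and contains the non-empty set $\psi_r(D\cap H_u)$.

*Step 3: the whole panel.* Give expert $(r,u)$ the weight $|a_u|$. These weights sum to one. Since $B_r\cap B_{r+2}=\emptyset$, for each point of $\mathbb R^d$ there is an $r$ such that it lies in none of the four half-spaces except possibly $B_{r-1}$ and $B_r$. Write the point as $\psi_r(y)$. The weight covering it is at most

$$\sum_{u\in U_r}|a_u|I_{H_u}(y)+\sum_{u\in U_{r-1}}|a_u|\big(1-I_{H_u}(y)\big)=\frac14\pm\sum_ua_uI_{H_u}(y).$$

By (7), the inequality $d^\alpha\le m$, and the choice of $n$,

$$\tau(N)\le\frac14+\frac1{128m\sqrt k\,n^{1/(2d)}}.\tag{9}$$

*Step 4: small subpanels.* Let $w$ be any weighting. Put

$$W_r=\sum_{u\in U_r}w_{r,u},\qquad F_r=\sum_{u\in U_r}w_{r,u}I_{H_u}.$$

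By (8), for $y\in D$ the weight covering $\psi_r(y)$ is exactly

$$G_r(y)=F_r(y)+W_{r-1}-F_{r-1}(y).$$

Summing around the frame gives $\sum_rG_r(y)=1$. Hence $\Phi_0(w)=1/4+\delta$ with $\delta\ge0$, and in particular $\tau(N)\ge1/4$. The same identity turns the upper bounds $G_r\le1/4+\delta$ into lower bounds $G_r\ge1/4-3\delta$. So each function $F_r-F_{r-1}$ varies by at most $4\delta$ on $D$.

Now suppose that $w$ is supported on at most $k$ experts, so that $\|w\|^2\ge1/k$. Because $U_r$ and $U_{r-1}$ are disjoint, no coefficients cancel in $F_r-F_{r-1}$. The coefficient vector of $F_1-F_0$ or of $F_3-F_2$ thus has squared norm at least $1/(2k)$. Lemma 4 gives $4\delta\ge1/(8m\sqrt{2k\ell})$. Consequently,

$$\tau(S)\ge\frac14+\frac1{64m\sqrt k\,n^{1/(2d)}}\qquad\text{whenever }|S|\le k.\tag{10}$$

Finally, $d\ge2$ implies $n^{1/(2d)}\le48\sqrt K\,k^{1/(2d)}$. Subtracting (9) from (10) proves the proposition with $c_0=1/(6144\sqrt K)$. ∎

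*Proof of Theorem 2.* Take $c=(c_0/3)^2$. Since $\alpha\ge1/2$, the assumption on $k$ gives $k^\alpha\le\sqrt c/(m\varepsilon)$, and so $\beta\ge3\varepsilon$. Take the panel of Proposition 2, and write $\tau=\tau(N)$. Then $\tau\ge3\varepsilon$, and $\tau(S)\ge\tau+3\varepsilon$ whenever $|S|\le k$. By Remark 1, we may assume that the credal sets are polytopes on which $p(\omega_1)>1-\varepsilon/(2\tau)$.

Part (i) holds with $t=\tau+3\varepsilon$.

For (ii), let $t=\tau$. If $|S|\le k$, some probability measure gives mass at least $\tau+3\varepsilon$ to every $M_i$ with $i\in S$. Multiply it by $\tau/(\tau+3\varepsilon)$, and put the remaining mass on a point with $p(\omega_1)=0$. By (3),

$$\underline E^S_t(X)\le\frac\tau{\tau+3\varepsilon}\le1-\frac{3\varepsilon}{2\tau}.$$

On the other hand, choose $w$ with $\Phi_0(w)=\tau$. Any $\mu$ that is feasible for $N$ at $t-\varepsilon$ satisfies

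$$\tau-\varepsilon\le\int w(Q(p))\,d\mu(p)\le\tau\,\mu\Big(\bigcup_iM_i\Big).$$

Therefore

$$\underline E^N_{t-\varepsilon}(X)\ge\Big(1-\frac\varepsilon{2\tau}\Big)\Big(1-\frac\varepsilon\tau\Big)>1-\frac{3\varepsilon}{2\tau}.\qquad∎$$

### 6.2. Upper trust

The algorithm of [15] also accepts trust intervals $[\underline t_i,\overline t_i]\subseteq[0,1]$. By [15, Theorem 2], these are consistent exactly when some finitely supported random credal set $M$ satisfies

$$\underline t_i\le\Pr(M\subseteq M_i)\le\overline t_i\quad\text{for all }i.$$

*Widening by $\varepsilon$* replaces each interval by $[\underline t_i-\varepsilon,\overline t_i+\varepsilon]\cap[0,1]$. Theorem 1(i) extends to this setting only for very large tolerances.

**Theorem 3.** *Let $m\ge3$.*

*(i) For every $0<\varepsilon<1/2$ and $k\ge1$, there is a panel whose subpanels of at most $k$ experts are all consistent, but which is conflicting even after widening by $\varepsilon$. Only one of its experts has upper trust below one.*

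*(ii) Let $1/2<\varepsilon<1$ and $k\ge Cm(2\varepsilon-1)^{-2+2/m}$. If all subpanels of at most $k$ experts are consistent, then the panel is consistent after widening by $\varepsilon$.*

*Proof.* (i) Choose $n\ge3$ with $n>k/(1-2\varepsilon)$. Place a regular polygon with $2\binom nk$ vertices in $\Delta$, and let $M_0$ be the convex hull of its alternate vertices. The polygon consists of $M_0$ and one triangle on each edge of $M_0$. Label these triangles $T_J$ by the $k$-element subsets $J$ of $\{1,\dots,n\}$. For $i=1,\dots,n$, the set

$$M_i=M_0\cup\bigcup_{J\ni i}T_J$$

is a convex polygon. Give these $n$ experts the interval $[1,1]$, and give expert $0$ the interval $[0,0]$.

A subpanel of at most $k$ experts is contained in $J\cup\{0\}$ for some $J$. Taking $M$ to be the apex of $T_J$ shows that it is consistent.

However, a credal set that is not contained in $M_0$ is contained in at most $k$ of the sets $M_1,\dots,M_n$. Consistency after widening would thus give

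$$(1-\varepsilon)n\le\sum_{i=1}^n\Pr(M\subseteq M_i)\le\varepsilon n+k,$$

contrary to the choice of $n$.

(ii) Ignore upper trust and apply Theorem 1(i). This gives a random singleton that lies in each $M_i$ with probability at least $\underline t_i-2\varepsilon+1$. Let $M$ be this singleton with probability $1/2$, and $\Delta$ otherwise. If $M_i\ne\Delta$, then

$$\underline t_i-\varepsilon\le\frac{\underline t_i-2\varepsilon+1}2\le\Pr(M\subseteq M_i)\le\frac12\le\overline t_i+\varepsilon.$$

If $M_i=\Delta$, the probability is one, and consistency of $\{i\}$ forces $\overline t_i=1$. ∎

## 7. A numerical example

Take three outcomes and five experts. Their credal sets are the edges of a convex pentagon that lies in the region $p(\omega_1)\ge0.9$.

No point belongs to more than two edges, and the uniform measure on the vertices gives every edge mass $0.4$. Hence $\tau(N)=0.4$. Any four edges are met by two vertices, so every proper subpanel is consistent at trust $0.5$. At that trust, all five experts are needed to exhibit the conflict, although there are only three outcomes.

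At trust $0.4$ the panel is consistent, and every feasible measure in (3) is concentrated on the vertices. The aggregate lower probability of $\omega_1$ is then at least $0.9$. For a proper subpanel, we can put mass $0.4$ on each of two vertices and mass $0.2$ on a point with $p(\omega_1)=0$. Its aggregate lower probability is therefore at most $0.8$.

More generally, the edges of a polygon with an odd number $n$ of vertices have $\tau(N)=2/n$, while every proper subpanel has $\tau(S)\ge2/(n-1)$. So Theorem 1 has no counterpart with $\varepsilon=0$.

## 8. Discussion and conclusion

With lower trust only, and a tolerance $\varepsilon$ in the trust values, every conflict and every buying price of the generalised conjunction rule can be traced to a bounded number of experts. For fixed $m$, the worst-case number has order exactly $\varepsilon^{-2+2/m}$ as $\varepsilon\to0$. Upper trust enters the linear program of [15] in much the same way as lower trust, but on three or more outcomes it removes any such bound for $\varepsilon<1/2$.

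The results also have a purely geometric reading. Every finite family of non-empty convex sets in $\mathbb R^d$ has a subfamily of $O(d\,\varepsilon^{-2d/(d+1)})$ members whose reciprocal fractional transversal number is within $\varepsilon$ of that of the whole family. For each fixed $d$, this order is optimal.

The subpanel in Theorem 1(ii) depends on the gamble, and our proof extracts it from a weighting of the full panel. We therefore obtain short justifications, and make no claim of a faster aggregation algorithm. We have not determined the optimal size of one subpanel serving all gambles, or what happens when dual trust is assessed. There also remains a factor of order $m^3$ between our two bounds when $m$ is allowed to grow.

## References

1. R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica* 10 (1990).
2. N. Alon and D. J. Kleitman. Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Advances in Mathematics* 96 (1992).
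3. I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications* 199 (1994).
4. B. Bukh and G. Nivasch. One-sided epsilon-approximants. In *A Journey Through Discrete Mathematics*, Springer, 2017.
5. G. C. Calafiore. Random convex programs. *SIAM Journal on Optimization* 20 (2010).
6. M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *Journal of Optimization Theory and Applications* 148 (2011).
7. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42 (1995).
8. G. de Cooman. Precision–imprecision equivalence in a broad class of imprecise hierarchical uncertainty models. *Journal of Statistical Planning and Inference* 105 (2002).
9. B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry* 25 (2001).
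10. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A* 69 (1995).
11. R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. *Proceedings of STOC*, 1994.
12. S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* 44 (2015). Theorem numbering as in arXiv:1203.5747.
13. J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry* 13 (1995).
14. J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Mathematica* 177 (1996).
15. M. C. M. Troffaes. Generalising the conjunction rule for aggregating conflicting expert opinions. *International Journal of Intelligent Systems* 21 (2006), 361–380.
16. P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.
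17. G. Wegner. $d$-collapsing and nerves of families of convex sets. *Archiv der Mathematik* 26 (1975).
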